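# A universal ceiling on the capacity of isotropic quantum Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an upper bound on the capacity of Hopfield networks made of arbitrary finite-dimensional isotropic quantum neurons, with pairwise Hebbian couplings and patterns drawn uniformly from the unit sphere in $d$ dimensions. Retrieval means that the free energy decreases somewhere as the overlap with a pattern grows, so metastable memories are included. The bound holds at every temperature and depends only on $d$. It assumes neither replica symmetry nor the static approximation. For $d=3$ it exceeds the replica-symmetric capacity of the classical network at zero temperature, $0.0508\ldots$, by less than one part in a million. For the spin-1/2 vector Hopfield network, whose capacity was predicted to equal this value, we prove that the capacity is positive and strictly smaller. The margin we certify is only $10^{-6}$ in relative terms, but it fixes the sign of the quantum correction.

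**Introduction:** The Hopfield network [1] stores an extensive number of patterns as minima of a free energy. Replica theory gives about $0.138$ patterns per binary neuron [2,3] and about $0.0508$ per classical Heisenberg spin [4]. A basic question about its quantum versions is whether they can store more. A transverse field appears only to hinder retrieval [5,6].

Barney, Bhattacharjee, Galitski, Agarwal and Martin [7] found a more promising candidate, the quantum vector Hopfield network (QVHN), whose neurons are Pauli vectors. Assuming replica symmetry and the static approximation, they obtained the classical capacity at zero temperature. They also found retrieval temperatures that exceed the classical ones by a factor that appears to diverge at capacity.

Such predictions are hard to test. Rigorous solutions are known for the classical binary network [8,9] and for spin glasses in a transverse field [10]. The latter rely on a path integral with positive weights, which is not available for the QVHN.

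In this Letter we bound the capacity of all isotropic quantizations at once, without solving any of them. We show that every such network obeys equations of state of replica-symmetric form, two of them as inequalities. All quantum and glassy effects enter through one convex function, and optimizing over that function gives the ceiling. For the QVHN we then show that the function has enough curvature to bring the capacity below the classical value.

The equations resemble those predicted for classical graded-response neurons [11]. Our proof uses the cavity method [8,12], a random-field perturbation in the spirit of Aizenman–Wehr and of stochastic localization [13], and inequalities of Harris and Falk–Bruch type [14].

**Model:** A *neuron* is a finite-dimensional Hilbert space with a Hamiltonian $H^{(0)}$ and Hermitian operators $S=(S^1,\dots,S^d)$, scaled so that $\|v\cdot S\|\le|v|$. It is *isotropic* if there is a subgroup of $O(d)$, transitive on the unit sphere, each of whose elements $R$ is implemented by a unitary $U$ with
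$$UH^{(0)}U^\dagger=H^{(0)},\qquad U(v\cdot S)U^\dagger=(Rv)\cdot S .$$
Examples are Ising and XY spins in a transverse field ($d=1,2$), Heisenberg spins of any size ($d=3$), and Clifford generators (any $d$). The network Hamiltonian is
$$H=\sum_iH^{(0)}_i-\frac1N\sum_{\mu=1}^p\sum_{i<j}(\xi_i^\mu\cdot S_i)(\xi_j^\mu\cdot S_j).\tag{1}$$
The $\xi_i^\mu$ are independent uniform unit vectors, and $p/N\to\alpha>0$. The overlaps are $m^\mu=N^{-1}\sum_i\xi_i^\mu\cdot S_i$. The QVHN is the case $d=3$, $H^{(0)}=0$, with $S=\sigma$ the Pauli vector.

**Free energy density:** To detect metastable memories, we tie the first overlap to a value $x$ with a spring of stiffness $\lambda>0$. We also allow a weak field, with independent standard Gaussian $\zeta_i\in\mathbb R^d$:
$$f_N(x,\epsilon)=-\frac TN\,\mathbb E\ln\operatorname{Tr}\exp\Big\{-\beta\Big[H+\frac{\lambda N}2(m^1-x)^2-\epsilon\sum_i\zeta_i\cdot S_i\Big]\Big\}.\tag{2}$$
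At $T=1/\beta=0$ this is the mean ground-state energy per neuron. We say that the network *retrieves* if, for some $\lambda>0$ and some $0\le x<x'$,
$$\liminf_{N\to\infty}\,[f_N(x',0)-f_N(x,0)]<0.\tag{3}$$
If (3) fails, no extensive barrier in this landscape prevents the overlap from sliding to zero. Thus (3) covers both the global and the local retrieval phases of Ref. [7].

The functions $\lambda x^2/2-f_N$ are convex and uniformly Lipschitz in $(x,\epsilon)$. Let $f$ be a limit of $f_N$ along a subsequence. At a point with $\epsilon>0$ where $f$ is differentiable, put
$$m=x-\frac{\partial_xf}{\lambda},\qquad h=m+\partial_xf,\qquad \chi=-\frac{\partial_\epsilon f}{d\,\epsilon}.\tag{4}$$
These are the Mattis magnetization, the total field along the pattern, and the mean local susceptibility.

If (3) holds, it persists for small $\epsilon$. If it holds at $T=0$, it also holds for small $T>0$, since the entropy per neuron is bounded. Retrieval therefore gives a point of differentiability with $T>0$, $x>0$, arbitrarily small $\epsilon>0$, and $\partial_xf<0$. At that point
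$$m>0,\qquad h<m.\tag{5}$$

**Equations of state:** Let $\eta$ be a standard Gaussian vector in $\mathbb R^d$ and $e$ a unit vector. In the Gibbs state of (2), let $\kappa_i$ be the smallest eigenvalue of the $d\times d$ susceptibility of $\langle S_i\rangle$ to a field at site $i$. We identify a radial function with its profile on $[0,\infty)$.

**Theorem 1.** *Take any isotropic neuron, $T>0$, and a point as in (4) with $m\ne0$. Then $\chi<1$. Moreover, there are $q,s>0$ and a radial $C^2$ function $w$, with bounded gradient and Hessian $0\le\nabla^2w\le\beta$, such that for $b=he+s\eta$*
$$m=\mathbb E\,e\cdot\nabla w(b),\qquad \chi=\frac1d\,\mathbb E\operatorname{tr}\nabla^2w(b),\tag{6}$$
$$q\ge\mathbb E|\nabla w(b)|^2,\qquad s\ge\frac{\sqrt{\alpha q}}{d(1-\chi)}.\tag{7}$$
*If in addition $N^{-1}\sum_i\min(\kappa_i,\Lambda)\ge\gamma$ with probability tending to one, for constants $\Lambda,\gamma>0$, then $w$ can be chosen so that*
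$$\mathbb E\min\big(w''(|b|),\Lambda\big)\ge\gamma.\tag{8}$$

The proof is in Sec. I of the Supplemental Material. It allows other patterns to be condensed as well. The equations of Ref. [7] are (6) and (7) with $h=m$, equalities, and a particular $w$. At $T=0$ that $w$ is $|b|$, for both the classical and the quantum network.

**Phase diagram:** Assume (5). The function $\bar w(y)=\mathbb Ew(y+s\eta)$ is radial and convex, and $m$ is its slope at $he$. Hence $h>0$. Put
$$a=h/s,\qquad r=|ae+\eta|,\qquad \phi(r)=w'(sr).$$
The function $\phi$ is nonnegative and nondecreasing. Given $r$, the mean cosine between $b$ and $e$ is $L(ar)$, where $L=I_{d/2}/I_{d/2-1}$ is a ratio of modified Bessel functions. Thus $m=\mathbb E[\phi L]$. Gaussian integration by parts gives $ds\chi=\mathbb E[\eta\cdot\nabla w]=\mathbb E[\phi\,(r-aL)]$. With (5) and (7),
$$\sqrt{\alpha q}\le ds(1-\chi)<ds\Big(\frac mh-\chi\Big)=\mathbb E[\phi K],\qquad K(r)=\Big(a+\frac da\Big)L(ar)-r.\tag{9}$$
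The classical zero-temperature equations [2,4] have $\phi=1$, $q=1$ and $h=m$. They reduce to $\sqrt\alpha=c(a)$, where $c(a)=\mathbb EK$ is positive by (S9). The capacity they predict is
$$\alpha_d^{\rm cl}=\max_{a>0}c(a)^2,\qquad \alpha^{\rm cl}_3=0.0508\ldots$$

We now optimize over $\phi$, which is an isotonic regression [15]. The function $L$ is concave [16]. So $K$ is concave, rises from $K(0)=0$ to a maximum, and then tends to $-\infty$. As $R$ moves from $0$ to the maximizer, $\mathbb E[K(r)-K(R);r>R]$ decreases from $c$ to a negative value. Let $r_0$ be its zero, and define
$$\tilde K(r)=K(\min(r,r_0)),\qquad D(R)=\mathbb E[\tilde K-K;\,r>R],\qquad \alpha_d^*=\sup_{a>0}\mathbb E\tilde K^2 .$$

**Theorem 2.** *For every $d\ge1$, every isotropic neuron and every $T\ge0$, retrieval implies $\alpha\le\alpha_d^*$. This ceiling satisfies*
$$\alpha_3^*\le(1+6\times10^{-7})\,\alpha_3^{\rm cl},\qquad \alpha_d^{\rm cl}\le\alpha_d^*\le\frac{\alpha_d^{\rm cl}}{1-(2d)^{-d/2}}\quad(d\ge2).\tag{10}$$

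*Proof.* The function $D$ vanishes on $[0,r_0]$ and at infinity. Beyond $r_0$ its derivative has the sign of $K-K(r_0)$, which is first positive and then negative. Hence $D\ge0$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E[\phi K]=\mathbb E[\phi\tilde K]-\int_0^\infty\phi'D\,dr\le\sqrt{q\,\mathbb E\tilde K^2}-\int_0^\infty\phi'D\,dr.\tag{11}$$
Since $\phi'\ge0$, (9) yields $\alpha<\mathbb E\tilde K^2\le\alpha_d^*$. The estimates (10) are proved in Sec. II. ∎

For $d=1$, which includes the transverse-field network, an uncertified numerical estimate gives $\alpha_1^*\approx0.1382$, against $\alpha_1^{\rm cl}\approx0.1379$.

The last term in (11) is a penalty for longitudinal susceptibility. For the QVHN it outweighs the gap between $\alpha_3^*$ and $\alpha_3^{\rm cl}$.

**Theorem 3.** *If the QVHN retrieves at some $T\ge0$, then*
$$\alpha\le(1-10^{-6})\,\alpha_3^{\rm cl}.$$
*It does retrieve when $\alpha$ and $T$ are sufficiently small.*

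*Proof.* Section II shows that $\alpha_3^{\rm cl}>0.05081$ and $\alpha_3^*<0.0509$. By Theorem 2 we may therefore assume $0.0508\le\alpha\le0.0509$. Take a point satisfying (5), with $\epsilon\le10^{-4}$. Theorem 1 gives $h<m\le\beta h$, so $T<1$. Lemma 3 in Sec. III then supplies (8) with $\Lambda=2\times10^{-4}$ and $\gamma=6\times10^{-6}$.

We have $\mathbb E\tilde K^2>\alpha\ge0.0508$. Section II shows that this forces $\mathbb P(r<1)\le0.01$ and $D\ge0.22\rho$ on $[1,\infty)$, where $\rho$ is the density of $r$. Therefore
$$\int_0^\infty\phi'D\,dr\ge0.22\,s\,(\gamma-0.01\Lambda)=8.8\times10^{-7}\,s.$$
The Hessian of $\bar w$ at $he$ has two transverse eigenvalues $m/h>1$, and its third eigenvalue is nonnegative. Hence $3(1-\chi)<1$, and (7) gives $s\ge\sqrt{\alpha q}$. Now (9) and (11) yield $(1+8.8\times10^{-7})^2\alpha\le\alpha_3^*$, and (10) completes the bound. Retrieval at small loading is proved in Sec. IV. ∎

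**Interpretation:** Crosstalk between patterns is amplified by the factor $1/(1-\chi)$. In a retrieval state, isotropy fixes the transverse part of $\chi$. The longitudinal part is essentially smallest for a neuron of rigid length, that is, for a classical spin at zero temperature. Thermal fluctuations, quantum fluctuations and replica symmetry breaking all leave $w$ convex, so none of them can gain more than the small margin in (10).

In the static approximation a spin-1/2 also becomes rigid at $T=0$. The true Hamiltonian flips pairs of spins, and the resulting longitudinal susceptibility survives as $T\to0$. There is consequently a window of loadings in which the classical equations have a retrieval solution while the QVHN retrieves at no temperature. The enhancement reported in Ref. [7] cannot extend all the way to $\alpha_3^{\rm cl}$. Our results do not contradict its higher retrieval temperatures at smaller loading.

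We use $\alpha_d^{\rm cl}$ as an explicit number, and do not prove here that the classical network attains it. We have not determined the exact capacity of the QVHN, and we expect its deficit to be much larger than $10^{-6}$. Our theorems do not cover non-Hebbian or higher-order couplings, patterns on other manifolds [17], or recall that does not rely on a free-energy barrier. A substantial quantum gain in capacity would have to come from outside our hypotheses.

---

# Supplemental Material

## I. CAVITY DERIVATION OF THE EQUATIONS OF STATE

In Secs. I and III, $H$ denotes the full Hamiltonian in (2). We drop the constant and the $i=j$ terms of the spring; the latter have total norm $O(1)$. Then $H$ is affine in the pattern vectors at any one site. Put $F=T\ln\operatorname{Tr}e^{-\beta H}$. Constants $C$ may depend on the fixed parameters. Convergence of random quantities is in probability, and we pass to subsequences freely.

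**Preliminaries.** Let $\Xi$ be the $p\times dN$ matrix with rows $\xi^\mu/\sqrt N$. Every monomial moment of a uniform unit vector lies between zero and the same moment of $\eta/\sqrt d$. So $\mathbb E\operatorname{tr}(\Xi\Xi^T)^k$ is at most its Gaussian value. Taking $k\approx(\ln N)^2$ and using the Gaussian norm bound [18], we get
$$\|\Xi\|\le1+\sqrt{\alpha/d}+o(1),\tag{S1}$$
and all moments of $\|\Xi\|$ are bounded. For a matrix $Q$ and operators $O_k$ we often use
$$\sum_l(QO)_l^\dagger(QO)_l\le\|Q\|^2\sum_kO_k^\dagger O_k.$$
In particular, $\sum_\mu(m^\mu)^2\le d\|\Xi\|^2$.

Suppose $W$ is convex in each of several independent unit vectors. Resampling one of them lowers $W$ by at most twice the norm of the corresponding gradient. The Efron–Stein inequality then gives
$$\operatorname{Var}W\le4\,\mathbb E|\nabla W|^2.\tag{S2}$$
With the Gaussian Poincaré inequality, this shows that $\operatorname{Var}F\le CN$.

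Let $A$ be Hermitian, and replace $H$ by $H-tA$. By Duhamel's formula and Hölder's inequality for traces, $|\partial_t^kF|\le C_k\|A\|^k$. Write $X(A)=\partial_t^2F|_{t=0}$. If $E_k$ and $P_k$ are the energies and Gibbs weights, set
$$\nu=\sum_{k,l}\tfrac12(P_k+P_l)\,|(A-\langle A\rangle)_{kl}|^2\,\delta_{E_k-E_l}.$$
Its mass is the thermal variance $\operatorname{var}A$, and
$$X(A)=\int\frac{2\tanh(\beta\omega/2)}\omega\,d\nu,\qquad\langle[A,[H,A]]\rangle=\int2\omega\tanh(\beta\omega/2)\,d\nu.$$
Thus $0\le X(A)\le\beta\operatorname{var}A$. The bounds $u/\sqrt{1+u^2}\le\tanh u$ and $\coth u\le1/u+u/3$ for $u>0$, with Hölder's inequality, give
$$\operatorname{var}A\le TX(A)+\tfrac\beta{12}\langle[A,[H,A]]\rangle,\tag{S3}$$
$$\operatorname{var}A\le X(A)^{2/3}\Big(T^2\operatorname{var}A+\tfrac14\langle[H,A]^\dagger[H,A]\rangle\Big)^{1/3}.\tag{S4}$$
For $A=u\cdot S=\sum_iu_i\cdot S_i$, commutation with $A$ acts site by site, and the coupling matrix has norm at most $C(1+\|\Xi\|^2)$. So $\mathbb E\|[A,[H,A]]\|\le CN$ when the entries of $u$ are bounded or standard Gaussian.

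**A state with no macroscopic fluctuations.** Split the field as
$$\epsilon\zeta=\sqrt{\epsilon^2-\tau}\,\zeta^0+\sqrt\tau\,\zeta',$$
with $\zeta^0,\zeta'$ independent standard Gaussians. Call the patterns and $\zeta^0$ the *outer* disorder. Let $\mathbb E'$ average over $\zeta'$, and set $\langle\!\langle A\rangle\!\rangle=\mathbb E'\langle A\rangle$. Let $M=\langle\!\langle S\rangle\!\rangle\in\mathbb R^{dN}$, and let $\Sigma$ be the symmetrized covariance matrix of $S$ in this averaged state.

**Lemma 1.** *If $\tau=\tau_N$ tends to zero slowly enough, then $\|\Sigma\|/N\to0$, and in mean square under $\mathbb E\langle\cdot\rangle$,*
$$m^1\to m,\qquad\hat\chi:=\frac{\zeta'\cdot S}{dN\sqrt\tau}\to\chi,\qquad\frac{\zeta^0\cdot S}{dN\sqrt{\epsilon^2-\tau}}\to\chi.\tag{S5}$$

*Proof.* First fix $\tau$. Up to a constant factor, each operator $A$ in (S5) is conjugate to a parameter: $x$, or the coefficient of $\zeta'$ or of $\zeta^0$. In that parameter $F/N$ is convex and concentrated, and its limit is differentiable. Hence $\langle A\rangle$ converges to the value given by (4).

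The same holds for $H-tA$, uniformly for $|t|\le1$, since this shifts the parameter by $O(1/N)$. Thus $\partial_tF$ is asymptotically constant on $[-1,1]$, while $\partial_t^3F$ is bounded in probability. It follows that $X(A)\to0$, and (S3) gives $\operatorname{var}A\to0$. This proves (S5) for fixed $\tau$.

Next, realize $\epsilon\zeta$ as a Brownian motion at time $\epsilon^2$. Let $\mathcal F_\tau$ contain the patterns and the path up to time $\epsilon^2-\tau$. Then $M_\tau=\mathbb E[\langle S\rangle|\mathcal F_\tau]$ is a martingale as $\tau$ decreases. By Helly's theorem we may assume that $\mathbb E|M_\tau|^2/N$ converges to a bounded monotone function $Q(\tau)$.

Let $u$ be a top eigenvector of $\Sigma_\tau$ with $|u|^2=\|\Sigma_\tau\|$. It is $\mathcal F_\tau$-measurable, and $u^T\Sigma_\tau u=\|\Sigma_\tau\|^2$. Its entries are at most one in absolute value, because $uu^T\le\Sigma_\tau$. For $\tau'<\tau$,
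$$\mathbb E\|\Sigma_\tau\|^2=\mathbb E\operatorname{var}(u\cdot S)+\mathbb E\big(u\cdot(\langle S\rangle-M_{\tau'})\big)^2+\mathbb E\big(u\cdot(M_{\tau'}-M_\tau)\big)^2.$$
The third term is at most $dN^2[Q(\tau')-Q(\tau)+o(1)]$.

Let $F(y)$ be $F$ with the field shifted by $yu/|u|$. Since $F$ is $\sqrt N$-Lipschitz in the field, Gaussian integration by parts gives $\mathbb E[F''(y)|\mathcal F_\tau]\le\sqrt{N/\tau}$. By (S3), the first term is $O(N^{3/2})$.

For the second term put $\bar F=\mathbb E[F|\mathcal F_{\tau'}]$, so that $\mathbb E|F-\bar F|\le\sqrt{N\tau'}$. Convexity gives
$$|F'(0)-\bar F'(0)|\le\bar F'(y)-\bar F'(-y)+\frac1y\sum_{t=0,\pm y}|F(t)-\bar F(t)|.$$
For $y=(\tau\tau')^{1/4}$, the right side has mean at most $5\sqrt N(\tau'/\tau)^{1/4}$. So the second term is at most $CN^2(\tau'/\tau)^{1/4}$.

Let $N\to\infty$ and then $\tau'\to0$. We obtain $\limsup\mathbb E\|\Sigma_\tau\|^2/N^2\le d\,[Q(0^+)-Q(\tau)]$, which vanishes as $\tau\to0$. A diagonal choice of $\tau_N$ finishes the proof. ∎

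Fix such a $\tau_N$, with $N\tau_N\to\infty$.

**Lemma 2.** *Let $\langle\cdot\rangle_V$ be the Gibbs state of $H+V$. Suppose that the nonnegative quantity $\mathbb E'(\langle V\rangle-\langle V\rangle_V)$ is bounded in probability. Then*
$$\sup_{|u|\le1}\mathbb E'\big\langle(u\cdot(S-M))^2\big\rangle_V=o(N).$$
*In particular, $|\mathbb E'\langle S\rangle_V-M|=o(\sqrt N)$.*

*Proof.* The two relative entropies between the Gibbs states sum to $\beta(\langle V\rangle-\langle V\rangle_V)$. By joint convexity, the relative entropy $\mathcal D$ of $\mathbb E'\langle\cdot\rangle_V$ with respect to $\langle\!\langle\cdot\rangle\!\rangle$ is bounded in probability.

Let $P$ project onto $|u\cdot(S-M)|>\delta\sqrt N$. Then $\langle\!\langle P\rangle\!\rangle\le\|\Sigma\|/(\delta^2N)\to0$. Monotonicity of relative entropy under measurement gives
$$\mathbb E'\langle P\rangle_V\le\frac{\mathcal D+\ln2}{\ln(1/\langle\!\langle P\rangle\!\rangle)}\to0,$$
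uniformly in $u$. Since $\|u\cdot(S-M)\|\le2\sqrt N$ and $\delta$ is arbitrary, the claim follows. ∎

Define
$$z_\mu=(\Xi M)_\mu,\qquad q_N=\frac{|M|^2}N,\qquad s_N^2=\frac1{dN}\sum_{\mu\ge2}\min(z_\mu^2,\sqrt N).$$
We may assume that $(q_N,s_N)$ converges in law to a random pair $(q,s)$. By (S5), $q\ge m^2>0$.

**Removing a pattern.** Write $\xi=\xi^2$, $\hat z=N^{-1/2}\xi\cdot S$ and $z=z_2$. The patterns $\mu\ge2$ are exchangeable, so $\mathbb E[\langle\hat z^2\rangle\,|\,\zeta^0,\zeta']\le C$. Deleting pattern 2 adds $V=\hat z^2/2+O(1)$, so Lemma 2 applies. The cavity magnetization $M^c$ is therefore within $o(\sqrt N)$ of $M$, and the cavity values $q^c_N,s^c_N$ are within $o(1)$ of $q_N,s_N$.

Let $u$ be either $M^c$ or $\zeta^0$, and put $y=u\cdot\xi/\sqrt N$. Let $Y$ be a bounded continuous function of $(q_N^c,s_N^c)$, and let $\psi$ be bounded with two bounded derivatives. We claim that
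$$(1-\chi)\,\mathbb E[Y\psi(y)z]=\mathbb E\Big[Y\psi'(y)\frac{u\cdot M}{dN}\Big]+o(1).\tag{S6}$$

By the divergence theorem, $\mathbb E[\xi_i\cdot\Phi(\xi_i)]=d^{-1}\mathbb E\operatorname{div}\Phi(\xi_i^\circ)$, with $\xi_i^\circ$ uniform in the unit ball. Apply this with $\Phi=Y\psi(y)M_i$. Integration by parts in $\zeta_i'$ gives $\operatorname{div}_{\xi_i}M_i=\tau^{-1/2}\mathbb E'[\zeta_i'\cdot\nabla_{\xi_i}F]$. Hence
$$\mathbb E[Y\psi(y)z]=\sum_i\mathbb E\,Y\Big[\psi'(y)\frac{u_i\cdot M_i}{dN}+\psi(y)\frac{\zeta_i'\cdot\nabla_{\xi_i}F}{d\sqrt{N\tau}}\Big]_{\xi_i\to\xi_i^\circ}.\tag{S7}$$

We now undo the replacement $\xi_i\to\xi_i^\circ$. Shifting $\xi_i$ by $v$, with $|v|\le4$, subtracts $A=N^{-1/2}\hat z_{(i)}\,v\cdot S_i$ from $H$. Here $\hat z_{(i)}$ omits site $i$, and $\|A\|\le4$. Convexity and the Golden–Thompson inequality give
$$\langle A\rangle\le F(\xi_i+v)-F(\xi_i)\le T\ln\langle e^{\beta A}\rangle\le\langle A\rangle+C\delta_N,\qquad\delta_N=\frac{1+\langle\hat z^2\rangle}N.$$
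So the convex function $F$ is affine up to $C\delta_N$ for $|v|\le4$. Its gradient therefore varies by $O(\delta_N)$ for $|v|\le2$.

The relative entropy of the two Gibbs states is then $O(\delta_N)$, and by Pinsker's inequality $\langle S_i\rangle$ changes by $O(\sqrt{\delta_N})$. Also, $y$ changes by at most $2|u_i|/\sqrt N$. Undoing all the replacements thus costs $O((N\tau)^{-1/2})$.

Finally, $\nabla_{\xi_i}F=N^{-1/2}\langle\hat z_{(i)}S_i\rangle$. The second terms of (S7) therefore sum to $\mathbb E[Y\psi(y)\operatorname{Re}\langle\hat z\hat\chi\rangle]+o(1)$. By (S5) and Cauchy–Schwarz this is $\chi\,\mathbb E[Y\psi(y)z]+o(1)$, which proves (S6).

We use (S6) twice. First take $u=\zeta^0$, $Y=1$ and $\psi=\tanh$. Then $y$ is a standard Gaussian component of the field, coupled to $\hat z$. With the other components fixed, $z$ is nondecreasing in $y$, so $\mathbb E[\psi(y)z]\ge0$. The right side of (S6) tends to $\epsilon\chi\,\mathbb E\psi'(y)$. This rules out $\chi>1$.

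Next take $u=M^c$, and pass to a joint limit $(q,s,y,z)$. By the central limit theorem, $y$ is centered Gaussian with variance $q/d$ given $(q,s)$. So (S6) becomes
$$(1-\chi)\,\mathbb E[z\,|\,y,q,s]=y.$$
Since $q>0$, this excludes $\chi=1$. Exchangeability, Fatou's lemma and Jensen's inequality give, almost surely,
$$s^2\ge\frac\alpha d\,\mathbb E[z^2|q,s]\ge\frac{\alpha q}{d^2(1-\chi)^2}.\tag{S8}$$

**Removing a neuron.** Write $H=H^c+H^{(0)}_1-B_1\cdot S_1$, where $H^c$ acts on the other sites and
$$B_1=\sum_\mu\xi_1^\mu\hat\ell^\mu+\epsilon\zeta_1 .$$
For $\mu\ge2$, $\hat\ell^\mu$ is $m^\mu$ with site 1 omitted. Likewise $\hat\ell^1$ is $(1-\lambda)m^1+\lambda x$ with site 1 omitted.

Take $V=B_1\cdot S_1$. Exchangeability of sites and (S1) give $\mathbb E\langle V\rangle\le C$. Also $\mathbb E\langle V\rangle_V=0$, because $H+V$ does not involve $\xi_1^\mu$ or $\zeta_1$. By Lemma 2, the cavity values of $M/\sqrt N$, $q_N$ and $s_N$ again differ from the true ones by $o(1)$. Let $\ell^\mu=\mathbb E'\langle\hat\ell^\mu\rangle_V$. Then $\ell^1\to(1-\lambda)m+\lambda x=h$.

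For $b\in\mathbb R^d$, let $W(\xi_1,b)$ be $\mathbb E'F$ with $B_1$ replaced by
$$b+\sqrt\tau\zeta_1'+\sum_\mu\xi_1^\mu(\hat\ell^\mu-\ell^\mu).$$
The true system corresponds to
$$b_*=\sum_\mu\ell^\mu\xi_1^\mu+\sqrt{\epsilon^2-\tau}\,\zeta_1^0,\qquad\mathbb E|b_*|^2\le C.$$
The function $W$ is convex in $(\xi_1,b)$. Its first three derivatives in $b$ are uniformly bounded, and $\nabla_b^2W\le\beta$. Let $w_N(b)$ be its average over $\xi_1=(\xi_1^\mu)_\mu$. By isotropy, $w_N$ is radial.

For fixed $b$, the Hamiltonian defining $W$ is $H+(b_*-b)\cdot S_1$, so Lemma 2 applies to it. In the corresponding averaged state, $\nabla_{\xi_1^\mu}W$ is the mean of $(\hat\ell^\mu-\ell^\mu)S_1$. For a unit vector $t\in\mathbb R^p$,
$$t\cdot(\hat\ell-\ell)=N^{-1/2}\,u\cdot(S-M^c)\quad\text{with}\quad|u|\le C\|\Xi\|,$$
where $M^c$ is now the magnetization without site 1. Cauchy–Schwarz and Lemma 2 give $|\nabla_{\xi_1}W|\to0$. Since $|\nabla_{\xi_1}W|\le C\|\Xi\|$, this also holds in mean square.

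By (S2), $W(\xi_1,b)-w_N(b)\to0$ for each $b$. The derivative bounds upgrade this to $C^2$ convergence on compact sets. With $\chi_1$ the susceptibility matrix of site 1, we conclude that
$$M_1=\nabla w_N(b_*)+o(1),\qquad\mathbb E'\chi_1=\nabla^2w_N(b_*)+o(1).$$

It remains to extract a Gaussian from $b_*$. Only $O(N^{1/3})$ indices have $|\ell^\mu|>N^{-1/6}$, and they contribute $O(N^{-1/6})$ to $s_N^2$. So, using only the cavity disorder, we can choose a set $\mathcal S$ of indices $\mu\ge2$ with
$$\max_{\mu\in\mathcal S}|\ell^\mu|\le N^{-1/6},\qquad\frac1d\sum_{\mu\in\mathcal S}(\ell^\mu)^2=s_N^2+o(1).$$
Given the cavity disorder, $b_*$ is a sum of three independent parts. The first is $\ell^1\xi_1^1$. The second is the sum over $\mathcal S$, which is asymptotically distributed as $s_N\eta$. The remainder $b''$ is rotation invariant. Put $\tilde w_N(b)=\mathbb E_{b''}w_N(b+b'')$, normalized to vanish at $0$. It is radial and convex, with the same derivative bounds.

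Pass to a joint limit $(q,s,\tilde w)$, and let $w=\mathbb E[\tilde w|q,s]$. The site averages of $\xi_i^1\cdot M_i$ and of $d^{-1}\operatorname{tr}\mathbb E'\chi_i$ equal $\langle\!\langle m^1\rangle\!\rangle$ and $\mathbb E'\langle\hat\chi\rangle$. By (S5) they tend to $m$ and $\chi$. The site average of $|M_i|^2$ is $q_N$.

Multiply each average by a bounded continuous nonnegative function of $(q_N,s_N)$ and take expectations. By exchangeability, each average may be replaced by its $i=1$ term. Rotating $\xi_1^1$ to $e$ gives (6) for almost every $(q,s)$. Jensen's inequality gives the first part of (7), and (S8) is the second.

For (8), apply the same argument to $\Gamma(A)=\min(\lambda_{\min}(A),\Lambda)$. This function is concave and rotation invariant, so each averaging can only increase it. Also $w''\ge\lambda_{\min}(\nabla^2w)$. Choosing one typical value of $(q,s)$ proves Theorem 1. ∎

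## II. EVALUATION OF THE CEILING

**The classical curve.** Taking $w=|b|$ and $s=1$ in the identity in (9) gives $c=\bar w'/a-\bar w''$, where $\bar w(a)=\mathbb Er$. Insert $r=(2\pi)^{-1/2}\int_0^\infty(1-e^{-tr^2/2})t^{-3/2}dt$ and substitute $u=t/(1+t)$:
$$c(a)=\frac{a^2}{\sqrt{2\pi}}\int_0^1u^{1/2}(1-u)^{(d-1)/2}e^{-a^2u/2}\,du.\tag{S9}$$
Dropping the exponential gives $c\le a^2\mathbb E|\eta|/[d(d+2)]$. Using $1-u\le e^{-u}$ gives $c\le a^2(a^2+d-1)^{-3/2}$, which is below $0.4$ for $d\ge2$. In the variables $\ln u$ and $\ln a$ the integrand is log-concave. By Prékopa's theorem, $\ln c$ is concave in $\ln a$.

**All $d\ge2$.** Put $k=K(r_0)$. We have $0\le\tilde K\le k$ and $\mathbb E\tilde K=c$, so
$$c^2\le\mathbb E\tilde K^2\le kc\le\frac{c^2}{\mathbb P(r>r_0)}.\tag{S10}$$
If $R<r_0$, then $c=\mathbb E\tilde K\ge K(R)\,\mathbb P(r>R)$. Hence
$$K(R)\,\mathbb P(r>R)>c\quad\Longrightarrow\quad r_0\le R.\tag{S11}$$
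The Bessel recurrence gives $1/L(x)\le d/x+x/(d+2)$. For $R^2<d+2$ it follows that
$$K(R)\ge\frac{a^2R(d+2-R^2)}{d(d+2)+a^2R^2},\qquad\frac c{K(R)}\le\frac{\mathbb E|\eta|+0.4R^2}{R(d+2-R^2)}.\tag{S12}$$
At $R=d^{-1/2}$ the last ratio is at most $(d+0.3)/(d+1.5)<1-1/(2d)$. Bounding the Gaussian density by its maximum gives $\mathbb P(r\le R)\le(2d)^{-d/2}\le1/(2d)$. So (S11) applies, and (S10) proves the second part of (10).

**The case $d=3$.** Here $L(x)=\coth x-1/x$, and
$$\rho(r)=\sqrt{\frac2\pi}\,\frac{r\sinh ar}a\,e^{-(a^2+r^2)/2},\qquad c=\Big(\frac1a-\frac3{a^3}\Big)\operatorname{erf}\frac a{\sqrt2}+\frac3{a^2}\sqrt{\frac2\pi}\,e^{-a^2/2}.$$

| $a$ | 2.5 | 2.7 | 2.8 | 2.9 | 3.0 |
|---|---|---|---|---|---|
| $c(a)$ | 0.222244 | 0.225020 | 0.225412 | 0.225240 | 0.224577 |

By log-concavity, $c$ increases for $a\le2.7$ and decreases for $a\ge2.9$. Extending the chords of $\ln c$ against $\ln a$ gives $\max c<0.2256$. Thus $0.05081<\alpha_3^{\rm cl}<0.050896$.

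At $R=0.35$, the ratio in (S12) is below $0.97$, and $\mathbb P(r\le R)\le0.012$. So $r_0\le0.35$ for all $a$. For $a\ge2.5$ this probability is at most $0.012\,e^{-2.15^2/2}<0.0012$. Now (S10) and the table give
$$\mathbb E\tilde K^2<0.0508\qquad\text{unless }2.7\le a\le3.\tag{S13}$$

Let $2.7\le a\le3$ from now on. Then $k\le c/0.9988<0.226$. By (S12), $K(0.094)\ge0.227$, so $r_0\le0.094$. On $[0,r_0]$ we have $\rho\le0.0212\,r^2$, and $K\ge kr/r_0$ by concavity. Therefore
$$\mathbb E\tilde K^2-c^2\le\mathbb E(k-\tilde K)^2\le0.0212\,k^2r_0^3/30<6\times10^{-7}c^2.$$
This proves the first part of (10), and shows that $\alpha_3^*<0.0509$.

**The weight $D$.** The probability $\mathbb P(r<1)$ decreases with $a$. At $a=2.7$ it is $0.00978\ldots<0.01$.

On $[0,1]$ we have $r\rho'/\rho=2+arL(ar)-r^2\le1+3L(3)<3.02$, so $\rho(r)\ge\rho(1)r^{3.02}$. Also $K(1)\ge1.434$, so concavity gives $K-\tilde K\ge(1.434\,r-0.226)_+$ there. Hence
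$$\frac{D(1)}{\rho(1)}=\int_0^1(K-\tilde K)\frac{\rho(r)}{\rho(1)}\,dr\ge\frac{1.434}{5.02}-\frac{0.226}{4.02}>0.22.$$
Let $\Delta=D-0.22\rho$. For $r>r_0$, the function
$$\Delta'/\rho=K-k-0.22\,\big(2/r+aL(ar)-r\big)$$
is concave. We know that $\Delta(r_0)<0<\Delta(1)$ and $\Delta(\infty)=0$. If $\Delta$ were negative somewhere beyond $1$, then $\Delta'/\rho$ would take the signs $+,-,+$ in that order. A concave function cannot do this. So $D\ge0.22\rho$ on $[1,\infty)$. With (S13), these are the facts used for Theorem 3.

## III. BEYOND THE STATIC APPROXIMATION

**Lemma 3.** *Consider the QVHN with $0.0508\le\alpha\le0.0509$, $0<T\le1$ and $0<\epsilon\le10^{-4}$, at a point as in (4) with $0<h<m$. With probability tending to one,*
$$\frac1N\sum_i\min(\kappa_i,\Lambda)\ge\gamma,\qquad\Lambda=2\times10^{-4},\quad\gamma=6\times10^{-6}.$$

If this failed, most spins would be almost fully polarized. We show that such a state cannot be stationary.

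We work in the Gibbs state for a fixed, typical realization of all the disorder. Write $\|A\|_2=\langle A^\dagger A\rangle^{1/2}$ and $\delta A=A-\langle A\rangle$. Write $\operatorname{av}_I=N^{-1}\sum_{i\in I}$, omitting $I$ when the sum is over all sites. We suppress errors that are $o(1)$ after averaging over sites.

**The couplings.** Let $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^{\mu T}$ for $i\ne j$, and $J_{ii}=0$. Then $J=\Xi^T\Xi-\alpha/3+o(1)$ in norm. By (S1),
$$-\alpha/3\le J\le J_+:=1+2\sqrt{\alpha/3}<1.2606.\tag{S14}$$
The same bounds hold if the weight of the first pattern is reduced to $h/m\in(0,1)$.

We also need the following fact:
$$\text{the matrix }\Big(J_{ij}^{ab}J_{ij}^{a'b'}-\frac\alpha{9N}\delta_{aa'}\delta_{bb'}\Big)_{(i,a,a'),(j,b,b')}\text{ has norm }o(1).\tag{S15}$$
To prove it, expand $J_{ij}\otimes J_{ij}$ over pairs of patterns $\mu,\nu$. For $i\ne j$, the terms $\mu=\nu$ have the displayed mean, asymptotically, and fluctuate by $O(N^{-3/2})$. Their fluctuations thus have Hilbert–Schmidt norm $O(N^{-1/2})$.

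Let $Q$ collect the terms $\mu\ne\nu$, and expand $\mathbb E\operatorname{tr}Q^4$ over cycles of sites. If the four sites are distinct, all four edges must carry the same pair $\{\mu,\nu\}$. These cycles contribute $O(N^4p^2N^{-8})$. There are $O(N^3)$ other cycles, and each contributes $O(N^{-4})$, since $\mathbb E|J_{ij}|^8=O(N^{-4})$. So $\|Q\|\to0$, which proves (S15). The spring changes each $J_{ij}$ by $O(1/N)$, and this does not affect (S15).

**The local fields.** The terms of $H$ that involve spin $i$ are $-B_i\cdot\sigma_i$, where $B_i$ commutes with $\sigma_i$. By (S5),
$$B_i=(J\sigma)_i+(h-m)\xi_i^1+\epsilon\zeta_i$$
up to $o(1)$ in $\|\cdot\|_2$. Thus $\delta B=J\,\delta\sigma$. Likewise $\langle B\rangle-\epsilon\zeta$ is obtained by applying the reweighted matrix in (S14) to $\langle\sigma\rangle$. It follows that
$$\operatorname{av}|\langle B_i\rangle|^2\le1.261^2,\qquad\operatorname{av}\langle|B_i|^2\rangle\le3\times1.261^2<4.8.\tag{S16}$$

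The commutator $[B_i^a,B_i^{a'}]$ is $2\mathrm i\sum_jJ_{ij}^{ab}J_{ij}^{a'b'}\varepsilon_{bb'c}\sigma_j^c$, with the spring included in $J$. By (S15), $\operatorname{av}\|[B_i^a,B_i^{a'}]\|_2^2\to0$. So in quadratic expressions we may treat the components of $B_i$ as commuting. For example, $(B_i\cdot\sigma_i)^2=|B_i|^2$. The $o(N)$ sites where the commutators are not small are omitted from the sets $I_0$ and $I$ below.

At each site choose the local $z$ axis $n_i$ along an eigenvector for $\kappa_i$, with $\langle\sigma_i^z\rangle\ge0$. Put
$$a_i=\tfrac12(\sigma_i^x+\mathrm i\sigma_i^y),\qquad\pi_i=\langle a_i^\dagger a_i\rangle\le\tfrac12,\qquad g_i=\operatorname{var}\sigma_i^z=4\pi_i(1-\pi_i).$$
Let $e_i=\hat x_i+\mathrm i\hat y_i$ and $B_i^+=e_i\cdot B_i$. Then $\|a_i\|_2^2=\pi_i$, and
$$[H,a_i]=B_i\cdot t_i,\qquad t_i=[a_i,\sigma_i]=e_i\sigma_i^z-2n_ia_i.\tag{S17}$$
Since $[H,\sigma_i^z]=-2\mathrm i(B_i\times n_i)\cdot\sigma_i$ and $T\le1$, inequality (S4) gives
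$$g_i\le\kappa_i^{2/3}\big(g_i+\langle|B_i\times n_i|^2\rangle\big)^{1/3}.\tag{S18}$$

Suppose the conclusion of the lemma fails. Then $I_0=\{i:\kappa_i\le\Lambda\}$ has density at least $0.97$, and $\operatorname{av}_{I_0}\kappa_i\le\gamma$. Note that $\gamma^{2/3}<3.302\times10^{-4}$. By (S16), (S18) and Hölder's inequality,
$$\operatorname{av}_{I_0}g_i\le\gamma^{2/3}\,5.8^{1/3}<6\times10^{-4}.$$

**Step 1: the fields fluctuate little.** Let $V_i=\langle|\delta B_i|^2\rangle$, $V=\operatorname{av}V_i$ and $E_i=\langle\delta B_i\cdot\sigma_i\rangle$. We always have $E_i\le\sqrt{V_i}$. Cauchy–Schwarz also gives
$$E_i=-2\langle\delta B_i^za_i^\dagger a_i\rangle+2\operatorname{Re}\langle(\delta B_i^+)^\dagger a_i\rangle\le2\sqrt{\pi_i}\,\big(\|\delta B_i^z\|_2+\|\delta B_i^+\|_2\big)\le\sqrt{8\pi_iV_i}.$$
Use the second bound on $I_0$, with $8\pi_i\le4g_i$, and the first bound elsewhere. This yields
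$$\operatorname{av}E_i\le\sqrt{(0.03+0.0024)V}=0.18\sqrt V.$$

Let $\Sigma$ now be the symmetrized thermal covariance of $\sigma$. Then
$$V=\frac{\operatorname{tr}J^2\Sigma}N,\qquad\operatorname{av}E_i=\frac{\operatorname{tr}J\Sigma}N,\qquad\frac{\operatorname{tr}\Sigma}N\le2+\operatorname{av}g_i\le2.031.$$
By (S14), $(J+\alpha/3)(J_+-J)\ge0$. Therefore
$$V\le1.244\times0.18\sqrt V+0.0214\times2.031.$$
This gives $V\le0.122$, and hence $\operatorname{av}\langle|B_i|^2\rangle\le1.713$.

**Step 2: most spins are almost fully polarized.** Let $I=\{i\in I_0:\langle|B_i|^2\rangle\le49\}$. By Markov's inequality its density is $\theta\ge0.935$. On $I$, (S18) gives $g_i\le\Lambda^{2/3}50^{1/3}<0.013$, so $4\pi_i\le1.004\,g_i$. Put
$$\Pi=\operatorname{av}_I\pi_i,\qquad\hat B_i=B_i-\langle B_i^z\rangle n_i,\qquad U=\operatorname{av}_I\langle|\hat B_i|^2\rangle.$$
By (S17), the identity $\langle[H,a_i]\rangle=0$ reads
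$$\langle B_i^+\rangle=2\langle B_i^+a_i^\dagger a_i\rangle+2\langle B_i^za_i\rangle.$$
As in Step 1, this gives $|\langle B_i^+\rangle|^2\le8\pi_i\langle|B_i|^2\rangle$. Thus $U\le0.122+392\,\Pi$. Since $B_i\times n_i=\hat B_i\times n_i$, (S18) and Hölder's inequality give
$$4\Pi\le1.004\,\gamma^{2/3}(0.123+392\,\Pi)^{1/3}.$$
It follows that
$$\sqrt\Pi\le0.0066,\qquad\sqrt U\le0.373.\tag{S19}$$

**Step 3: pair flips.** For $i,j\in I$ define
$$G_{ij}=e_i^TJ_{ij}e_j,\qquad Y_i=\sum_{j\in I}\bar G_{ij}a_j,\qquad v=4\alpha/9.$$
The matrix $G$ is complex symmetric, so $\|G\|=\max_{|x|=1}\operatorname{Re}x^TGx$. Write $x_je_j=u_j+\mathrm iu_j'$ with $u,u'$ real. Then $|u|=|u'|=1$ and $\operatorname{Re}x^TGx=u^TJu-u'^TJu'$. By (S14), $\|G\|\le1.278$.

By (S15), $\sum_j|G_{ij}|^2=\theta v+o(1)$ in mean square over $i$. Also $[Y_i,Y_i^\dagger]=\sum_j|G_{ij}|^2\sigma_j^z$. Hence
$$\operatorname{av}_I\|Y_i\|_2^2\le1.278^2\,\Pi,\qquad\|Y_i^\dagger\|_2\le\sqrt v+\|Y_i\|_2.\tag{S20}$$

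For $i\ne j$, (S17) gives
$$[H,a_ia_j]=[H,a_i]a_j+[H,a_j]a_i+t_i^TJ_{ij}t_j,$$
up to an $O(1/N)$ term from the spring. The left side has zero mean. Multiply by $\bar G_{ij}/N$ and sum over $i,j\in I$. Since $\bar e_i\cdot t_i=2\sigma_i^z$, (S15) shows that the last term contributes
$$v\,\big\langle(\operatorname{av}_I\sigma_i^z)^2\big\rangle\ge v(\theta-2\Pi)^2>0.0197.$$
Therefore
$$2\operatorname{av}_I|\langle[H,a_i]Y_i\rangle|>0.0197.\tag{S21}$$

To bound the left side from above, write $[H,a_i]=-2\langle B_i^z\rangle a_i+[a_i,\hat B_i\cdot\sigma_i]$. Since $a_i$ commutes with $Y_i$, we have $|\langle a_iY_i\rangle|\le\sqrt{\pi_i}\,\|Y_i^\dagger\|_2$. The triangle inequality gives $\|[a_i,\hat B_i\cdot\sigma_i]^\dagger\|_2\le2\langle|\hat B_i|^2\rangle^{1/2}$. Thus
$$|\langle[H,a_i]Y_i\rangle|\le2|\langle B_i^z\rangle|\sqrt{\pi_i}\,\big(\sqrt v+\|Y_i\|_2\big)+2\langle|\hat B_i|^2\rangle^{1/2}\|Y_i\|_2 .$$
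On $I$ we have $|\langle B_i^z\rangle|\le7$. Also $\sqrt v\le0.1505$. By (S16), (S19) and (S20),
$$2\operatorname{av}_I|\langle[H,a_i]Y_i\rangle|\le4\sqrt\Pi\,\Big[1.261\sqrt v+1.278\big(7\sqrt\Pi+\sqrt U\big)\Big]<0.0192.$$
This contradicts (S21) and proves Lemma 3. ∎

## IV. RETRIEVAL AT SMALL LOADING

Here $H$ is the QVHN Hamiltonian (1), so $H=p/2-\frac N2\sum_\mu(m^\mu)^2$. We take $\alpha\le1$, and constants are absolute. Choose the local axes $n_i=\xi_i^1$, and let $\hat\delta=N^{-1}\sum_ia_i^\dagger a_i$. Then $m^1=1-2\hat\delta$.

For $\mu\ge2$ write $\sqrt N\,m^\mu=A_\mu+A_\mu^\dagger+Z_\mu$, where
$$A_\mu=N^{-1/2}\sum_i(\xi_i^\mu\cdot\bar e_i)\,a_i,\qquad Z_\mu=N^{-1/2}\sum_i(\xi_i^\mu\cdot n_i)\,\sigma_i^z.$$
The coefficients $\xi_i^\mu\cdot\bar e_i$ are independent, centered and bounded, with variance $2/3$. The standard singular-value bound [18] gives $\sum_\mu A_\mu^\dagger A_\mu\le(\frac23+C\sqrt\alpha)N\hat\delta$ with high probability. Moreover,
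$$(A_\mu+A_\mu^\dagger)^2\le4A_\mu^\dagger A_\mu+2[A_\mu,A_\mu^\dagger]\le4A_\mu^\dagger A_\mu+2.$$

The $Z_\mu$ are diagonal in the local $z$ basis. Flipping a fixed set of $\delta N$ spins changes them by independent sub-Gaussian variables of variance $O(\delta)$. A union bound over these sets gives, with high probability,
$$N^{-1}\sum_\mu Z_\mu^2\le C\alpha+C\hat\delta^2\ln(e/\hat\delta).$$
Using $(X+Z)^2\le\frac98X^2+9Z^2$ for Hermitian $X$ and $Z$, we obtain
$$H/N\ge-\tfrac12+\tfrac12\hat\delta-C\hat\delta^2\ln(e/\hat\delta)-C\sqrt\alpha.$$

Fix a small $\delta>0$ and then a large $\lambda$. The last inequality gives
$$f_N(1-2\delta,0)\ge-\tfrac12+\tfrac\delta4-C\sqrt\alpha-T\ln2-o(1).$$
The product state aligned with the first pattern gives $f_N(1,0)\le-\frac12+\frac\alpha2+o(1)$. Hence (3) holds when $\alpha$ and $T$ are small enough. This completes the proof of Theorem 3. ∎
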